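# Extracting the Full Surplus in Sequential Resource Trading from Accept/Reject Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents trade $n$ divisible resources through a sequence of offers. The responding agent has a private concave utility and accepts any offer that does not lower it. Accepted offers are executed and cannot be undone. We show that the offering agent, seeing only accept/reject responses, can still capture essentially all of the gain from trade, and we determine how many offers this takes. Let $\beta$ be the smoothness of the responder's utility, $D$ the diameter of the feasible set, and $\kappa=\beta D^2/\epsilon$. With $\tilde O(\kappa+n^2)$ offers, each beneficial to itself, the offering agent comes within $\epsilon$ of what it would obtain by knowing that utility and conceding $\epsilon$. Every randomized algorithm needs $\Omega(\kappa/\log\kappa)$ offers, even with two categories. When the agents can also exchange money, the complexity is $\tilde\Theta(\kappa+n\sqrt\kappa)$ for every $n$. Finally, if two responders must both consent, the complexity jumps to $\epsilon^{-\Theta(n)}$.

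## I. Introduction

Autonomous agents often negotiate without knowing each other's preferences. Murthy, Karabag, and Topcu [1] model this as a sequence of binding offers between two greedily rational agents. Their algorithm, ST-CR, looks for mutually beneficial trades and certifies approximate Pareto optimality after enough consecutive rejections. Pareto optimality, however, says nothing about who gets the gain. Indeed, in the experiments of [1], a concession baseline eventually earns the offering agent more than ST-CR does.

We ask how much the offering agent loses by not knowing its counterpart. An informed agent would make one offer that leaves the responder barely willing to trade. An uninformed agent has to experiment, and its experiments are irreversible. Every accepted offer raises the responder's utility, and a greedy responder never gives that utility back. The offering agent must therefore cross the feasible set, and learn where to go, while staying close to a single indifference surface that it cannot see.

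We introduce Sequential Trading along Indifference Surfaces (ST-IS). It moves in short steps and tilts each one so that the responder is nearly indifferent to it. Finding the tilt is a one-dimensional search. A full gradient estimate is needed only when a step is blocked, and a volume argument shows that this is rare. The number of steps and the cost of the dimension therefore add instead of multiplying.

Our contributions are as follows. (i) ST-IS extracts the full surplus up to $\epsilon$ with $\tilde O(\kappa+n^2)$ offers, without separability, monotonicity, or strong concavity. (ii) We prove a lower bound of $\Omega(\kappa/\log\kappa)$. Hence, once $N$ exceeds $\tilde O(n^2)$, the worst-case value of private information against $N$ offers is $\tilde\Theta(\beta D^2/N)$, whatever the number of categories. (iii) With money, we obtain the tight bound $\tilde\Theta(\kappa+n\sqrt\kappa)$ in every dimension. (iv) With two responders, we show that even a constant share of the surplus requires exponentially many offers.

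### A. Related Works

**Automated Negotiation and Exchange Processes.** Our trading model is that of [1], whose guarantees concern efficiency and do not bound the offering agent's benefit. Concession algorithms [2] do target that benefit, but they rank an explicit list of outcomes, whose size is exponential in $n$. Sequences of mutually improving trades go back to the Edgeworth process [3]. In the planning procedure of [4], the planner can steer the outcome by choosing how the instantaneous surplus is shared [5]. That procedure runs in continuous time and has agents report their marginal rates of substitution. Our results can be read as a finite, one-bit version of this steering, together with its cost.

**Comparison-Based Optimization.** Comparisons suffice to estimate gradient directions [6], [7] and to minimize smooth convex functions with a number of queries polylogarithmic in $1/\epsilon$ [6], [8]. Those queries have no side effects. Theorem 2 shows that such rates are impossible for surplus extraction with binding offers. Our probes and Lemma 2 adapt [6], [7]. ST-IS also uses Frank–Wolfe steps [9], centroid cuts [10], and target levels [11], and Theorem 3 uses ideas from monotone accelerated methods [12], [13]. The new element is the control of what each step gives away.

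**Learning to Price.** In posted pricing [14] and in learning from revealed preferences [15], the buyer starts afresh in each round, so experiments do not alter later options. Balcan and Constantin [16] study myopic buyers who accumulate indivisible items, and obtain multiplicative revenue guarantees. The multiscale prior in our lower bound is related in spirit to those used in selective prediction [17].

### B. Preliminaries and Notation

Norms are Euclidean. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. A concave $\beta$-smooth $f$ satisfies
$$\langle\nabla f(x),y-x\rangle-\tfrac\beta2\|y-x\|^2\le f(y)-f(x)\le\langle\nabla f(x),y-x\rangle. \tag{1}$$
The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors. We use two external results.

**Fact 1** (Grünbaum [18]). A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

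**Fact 2** (Dorn et al. [19, Theorem 2.1]). Let $0<\epsilon'\le\beta R^2/32$. Suppose a randomized algorithm, given exact function values, finds an $\epsilon'$-minimizer with probability at least $2/3$ for every convex $\beta$-smooth function on $\mathbb R^n$ that has a minimizer of norm at most $R$. Then it needs at least $\frac{n}{4096}\min\{n,\sqrt{\beta R^2/\epsilon'}\}$ evaluations.

## II. Surplus Extraction Problem

The offering agent $A$ and the responding agent $B$ start with holdings $S_A,S_B$ and have utilities $f^A,f^B$. The *state* $x\in\mathbb R^n$ is the cumulative trade, initially $0$. The agents' benefits are
$$a(x)=f^A(S_A+x)-f^A(S_A),\qquad b(x)=f^B(S_B-x)-f^B(S_B).$$
The feasible states form a compact convex set $X$ of diameter $D$ with $0$ in its interior. The box $\{x:-S_A\le x\le S_B\}$ with positive holdings is the main example. We assume that $a$ and $b$ are concave and differentiable with gradients of norm at most $L$, and that $b$ is $\beta$-smooth.

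An *offer* proposes a new state $y\in X$. Agent $B$ accepts if and only if $b(y)\ge b(x)$, and in that case the state becomes $y$. An offer is *beneficial* if $a(y)>a(x)$. Agent $A$ knows $a,X,\beta,L$ and observes only the responses.

Define
$$V(\epsilon)=\max\{a(y):y\in X,\ b(y)\ge\epsilon\},$$
with $\max\emptyset=-\infty$. No sequence of trades can give $A$ more than $V(0)$, even under full information.

**Problem definition.** An algorithm achieves *$\epsilon$-extraction* if its final state satisfies $a(x)\ge V(\epsilon)-\epsilon$. The goal is to achieve $\epsilon$-extraction with as few offers as possible. Throughout, $0<\epsilon\le LD$ and $\kappa=\beta D^2/\epsilon$.

## III. Sequential Trading along Indifference Surfaces

ST-IS uses the parameters
$$\sigma=\frac{\epsilon}{16LD},\quad J=\Big\lceil\log_{4/3}\frac{2LD}{\epsilon}\Big\rceil,\quad \mu=\frac{\epsilon}{6J},\quad M=\lceil6J\kappa\rceil,\quad \alpha=\frac1M,$$
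$$K=\lceil3n\ln(1/\sigma)\rceil,\quad \tau=\frac{\mu}{4n^{3/2}},\quad R=\Big\lceil\log_2\frac{LD}{\tau}\Big\rceil .$$
Note that $\alpha\beta D^2\le\mu$. Let $X'=(1-\sigma)X$, and let $p$ maximize $a$ over $X'$. The algorithm uses two kinds of offers.

**Steps.** The *step toward* $w\in X'$ is the offer $x+\alpha(w-x)$. Write $s_x(w)=\langle\nabla b(x),w-x\rangle$ for the responder's slope toward $w$. By (1),
$$\begin{aligned}\text{accepted}&\ \Rightarrow\ s_x(w)\ge0\text{ and }B\text{ gains at most }\alpha s_x(w),\\ \text{rejected}&\ \Rightarrow\ s_x(w)<\mu/2.\end{aligned}\tag{2}$$

**Probes.** A probe is a very short offer that tests a sign. Let $X$ contain the ball of radius $\rho$ about $0$, and put $r=\min\{\sigma\rho,\ \tau/(2\beta D+2L)\}$. For $\|d\|\le D$, $\mathrm{Probe}(d)$ picks $\xi\in\{\pm1\}$ with $\xi\langle\nabla a(x),d\rangle\ge0$, sets
$$d'=\xi d+\frac{\tau}{4LD}(p-x),$$
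and offers $x+hd'$. It returns $\xi$ on acceptance and $-\xi$ on rejection. For the $k$th probe of the run, $h>0$ is chosen so small that the offer is beneficial, $\beta h\|d'\|^2\le\tau/2$, and $h\|d'\|\le2^{-k}r$. All probes together thus move the state by less than $r$.

**Stage 1: Opening Auction (Lines 1–2).** Agent $A$ offers $p$ and concedes along the segment to $0$. Unless $p$ itself is accepted, this leaves the state close to $B$'s initial indifference surface, at a point where $B$ has almost no desire to move toward $p$. From then on, moving toward $p$ serves as a way of charging $B$.

**Stage 2: Gliding and Cutting (Lines 3–12).** Agent $A$ keeps an upper bound $U$ on what it can obtain. In each *phase* it sets a level $v$ and aims at the centroid $z$ of a set $P$ of candidate states. A step straight toward $z$ may be too generous. Procedure 2 therefore searches the points $w_\lambda=p+\lambda(z-p)$, $\lambda\in[0,1]$, for a step that $B$ barely accepts. If even the step toward $z$ is rejected, $A$ estimates the direction of $\nabla b$ and cuts $P$.

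```
Algorithm 1: ST-IS
 1  if a(p) ≤ ε/2: stop
 2  offer p, (1−α)p, (1−2α)p, ..., αp in order, until one is accepted
 3  U ← a(p)
 4  while U − a(x) > ε/2:                                 // one phase
 5      v ← (a(x) + U)/2;   P ← {y ∈ X' : a(y) ≥ v}
 6      repeat
 7          z ← centroid of P
 8          if Glide(z) = blocked:
 9              ν ← direction estimate for ∇b(x)          // Lemma 2
10              P ← P ∩ {y : <ν, y − z> ≥ 0}              // one cut
11      until this phase has M accepted steps or K cuts
12      if this phase has K cuts: U ← v
    A phase also ends immediately, with U unchanged, if a(x) ≥ v.

Procedure 2: Glide(z)
G1  offer the step toward p; if accepted, return moved
G2  x° ← x;  [l,u] ← [0,1];  repeat R times:
        λ ← (l+u)/2;  if Probe(w_λ − x°) = +1 then u ← λ else l ← λ
G3  for j = 0, ..., R:
        offer the step toward w_λ with λ = λ_j := min{1, l + 2^(j−R)}
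        if accepted, return moved
G4  return blocked
```

**Remark 1 (Cost model).** We count offers and not computation. The probes rely on resources being divisible, so the results do not cover integer trades.

### A. Theoretical Guarantees of ST-IS

Each accepted step closes a fraction $\alpha$ of the gap to $v$ but gives $B$ only $O(\alpha\mu)$. A phase has at most $1/\alpha$ such steps, so it gives away $O(\mu)$, however often the target $z$ changes. Each blocked step removes a constant fraction of the volume of $P$. These two observations yield the main result. The proofs of the theorems are in the Appendix.

**Theorem 1 (Full Surplus Extraction).** *ST-IS makes only feasible and beneficial offers, and achieves $\epsilon$-extraction after*
$$O\!\left(\Big(\frac{\beta D^2}{\epsilon}+n^2\Big)\log^3\frac{2nLD}{\epsilon}\right)$$
*offers.*

**Corollary 1.1.** *The final state $x$ is $\epsilon$-weakly Pareto optimal: no feasible trade improves both agents by more than $\epsilon$. If some state $y$ has $a(y)\ge0$ and $b(y)\ge\Gamma\ge\epsilon$, then $a(x)\ge(1-\epsilon/\Gamma)V(0)-\epsilon$.*

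For the first claim, $b(y)>b(x)+\epsilon\ge\epsilon$ implies $a(y)\le V(\epsilon)\le a(x)+\epsilon$. For the second, mix $y$, with weight $\epsilon/\Gamma$, with a state that attains $V(0)$.

The next theorem shows that the leading term cannot be improved, even for one good sold for money. An offer that advances a distance $\ell$ into unexplored territory faces an uncertainty of about $\beta\ell^2$ in $B$'s valuation. Short offers make little progress, and long ones are rarely priced correctly.

**Theorem 2 (Lower Bound).** *Let $\kappa\ge128$, $n=2$, and $L=\beta D$. Any randomized algorithm that achieves $\epsilon$-extraction with probability at least $2/3$ on every instance needs $\Omega(\kappa/\log\kappa)$ offers. This holds even if both utilities are strictly increasing, both are linear in the second category, and $A$ may make non-beneficial offers.*

If offers were merely questions, bisection on one price would solve the instances in the proof with $O(\log\kappa)$ of them. Making offers binding therefore raises the cost exponentially.

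Theorems 1 and 2 match up to logarithms when $\kappa\ge n^2$. With money, we can close the gap in the remaining regime as well. In the *money model*, a state is $(y,t)\in Y\times\mathbb R$, where $Y\subset\mathbb R^n$ is compact and convex, has diameter $D$, and contains $0$ in its interior. The benefits are $a=\psi(y)+t$ and $b=\varphi(y)-t$. Here $\varphi$ and $\psi$ are concave, $\beta$-smooth, $L$-Lipschitz, and vanish at $0$.

**Theorem 3 (Tight Bound with Money).** *In the money model with $\kappa\ge1$, a deterministic algorithm that makes only beneficial offers achieves $\epsilon$-extraction with*
$$O\!\left((\kappa+n\sqrt\kappa)\log^3\frac{2n\kappa LD}{\epsilon}\right)$$
*offers. If $Y$ is a ball centered at $0$, $L=\beta D$, and $\kappa$ exceeds an absolute constant, then every randomized algorithm with success probability at least $2/3$ needs $\Omega\big((\kappa+n\sqrt\kappa)/\log\kappa\big)$ offers.*

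Finally, suppose that $B$'s resources are jointly owned by two responders with benefits $b_1,b_2$. Each votes greedily, and an offer is executed only if both accept. Now $V(\epsilon)$ requires $b_1,b_2\ge\epsilon$. Exhaustive concession still works: offering the beneficial points of an $(\epsilon/L)$-net in decreasing order of $a$ achieves $\epsilon$-extraction with $(1+2LD/\epsilon)^n$ offers. An exponent linear in $n$ turns out to be unavoidable, because learning about one responder irreversibly pays the other.

**Theorem 4 (Two Responders).** *Let $n\ge2$, $\epsilon\le1/64$, and $X=[-1,1]^n$. There is a distribution over instances with $a$ linear, $b_1,b_2$ concave and $2$-smooth, and $V(\epsilon)=V(0)=1$, with the following property. For every $\zeta\in(0,1]$, any algorithm making $N$ offers ends with $a(x)\ge\zeta$ with probability at most*
$$N\,(288\,\epsilon/\zeta^2)^{(n-1)/2}.$$
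*This holds even if it observes both votes and may make non-beneficial offers.*

## IV. Conclusion

Keeping its utility private does little to protect a single greedy responder. The offering agent can reduce the responder's rent to about $\beta D^2/N$ with $N$ offers, and in the worst case no algorithm does substantially better. A second veto changes the cost of extraction from polynomial to exponential in the number of categories. Two gaps remain: the logarithmic factors, and the dependence on $n$ when $\kappa<n^2$ and there is no money. Like [1], we assume greedy responses. A responder who anticipates ST-IS would have reason to reject some profitable offers, and that game is left open.

## References

[1] S. Murthy, M. O. Karabag, and U. Topcu, "Sequential resource trading using comparison-based gradient estimation," arXiv:2408.11186.

[2] T. Baarslag, E. H. Gerding, R. Aydoğan, and m. c. schraefel, "Optimal negotiation decision functions in time-sensitive domains," *WI-IAT*, 2015.

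[3] H. Uzawa, "On the stability of Edgeworth's barter process," *Int. Econ. Rev.*, 1962.

[4] J. H. Drèze and D. de la Vallée Poussin, "A tâtonnement process for public goods," *Rev. Econ. Stud.*, 1971.

[5] P. Champsaur, "Neutrality of planning procedures in an economy with public goods," *Rev. Econ. Stud.*, 1976.

[6] M. O. Karabag, C. Neary, and U. Topcu, "Smooth convex optimization using sub-zeroth-order oracles," *AAAI*, 2021.

[7] X. Tao, C. Zhang, H. Wang, Y. Zhang, and T. Li, "Gradient testing and estimation by comparisons," arXiv:2405.11454. This subsumes an earlier note by C. Zhang and T. Li.

[8] P. Richtárik and A. Mahran, "Near-optimal smooth convex optimization with a comparison oracle," arXiv:2611.29533.

[9] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, 1956.

[10] A. Yu. Levin, "On an algorithm for the minimization of convex functions," *Soviet Math. Dokl.*, 1965.

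[11] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, "New variants of bundle methods," *Math. Program.*, 1995.

[12] Z. Allen-Zhu and L. Orecchia, "Linear coupling: An ultimate unification of gradient and mirror descent," *ITCS*, 2017.

[13] Y. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky, "Primal–dual accelerated gradient methods with small-dimensional relaxation oracle," *Optim. Methods Softw.*, 2021.

[14] R. Kleinberg and T. Leighton, "The value of knowing a demand curve," *FOCS*, 2003.

[15] A. Roth, J. Ullman, and Z. S. Wu, "Watch and learn: Optimizing from revealed preferences feedback," *STOC*, 2016.

[16] M.-F. Balcan and F. Constantin, "Sequential item pricing for unlimited supply," arXiv:1009.4606.

[17] M. Qiao and G. Valiant, "A theory of selective prediction," *COLT*, 2019.

[18] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, 1960.

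[19] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov, "Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems," arXiv:2610.00345.

## Appendix

Notation introduced in a subsection is local to it.

### A. Proof of Theorem 1

We first check that all offers are admissible. The opening offers lie in $X'$, and they are beneficial because $a(tp)\ge t\,a(p)>0$ for $t\in(0,1]$. Within a phase, $a(x)<v<U\le a(p)$. Every $w_\lambda$ has $a(w_\lambda)\ge v$, so steps are beneficial by concavity. Also
$$\langle\nabla a(x),d'\rangle\ge\tfrac{\tau}{4LD}\big(a(p)-a(x)\big)>0,$$
so a beneficial probe length exists. Steps do not increase the distance from the state to $X'$. Hence every offer lies within $r\le\sigma\rho$ of $X'$, and therefore in $X$.

For $x,x',w\in X$, we will use
$$|s_x(w)-s_{x'}(w)|\le(\beta D+L)\|x-x'\|. \tag{3}$$

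**Lemma 1.** *Suppose the current state was reached from $x^\circ$ by probes only. Then the output $\chi$ of $\mathrm{Probe}(d)$ satisfies $\chi\langle\nabla b(x^\circ),d\rangle\ge-\tau$.*

*Proof.* By (1), acceptance gives $\langle\nabla b(x),d'\rangle\ge0$, and rejection gives $\langle\nabla b(x),d'\rangle<\tau/4$. The tilt toward $p$ contributes at most $\tau/4$ in absolute value. Hence $\chi\langle\nabla b(x),d\rangle\ge-\tau/2$. Replacing $x$ by $x^\circ$ costs at most $\beta rD\le\tau/2$. ∎

**Lemma 2.** *Starting at $x^\circ$, at most $n(R+2)$ probes yield a vector $\nu\ne0$ such that $\|D\nabla b(x^\circ)-\gamma\nu\|\le\mu$ for some $\gamma\ge0$.*

*Proof.* Let $G=D\nabla b(x^\circ)$. Probe each $De_i$ and reflect coordinates so that $G_i\ge-\tau$ for all $i$. Next scan the coordinates, keeping a leader $k$ and replacing it by $i$ when $\mathrm{Probe}(D(e_i-e_k)/2)=+1$. Each comparison errs by at most $2\tau$, so the final leader satisfies $G_k\ge G_i-2n\tau$ for all $i$.

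Set $\nu_k=1$. For each $i\ne k$, bisect $[l,u]=[0,1]$ for $R$ rounds. At the midpoint $t$, probe $D(e_i-te_k)/2$, and set $l=t$ on output $+1$ and $u=t$ otherwise. This maintains
$$G_i-lG_k\ge-2\tau,\qquad G_i-uG_k\le2n\tau .$$
At the end, $(u-l)|G_k|\le\tau$. Setting $\nu_i=l$ gives $|G_i-G_k\nu_i|\le(2n+1)\tau$. With $\gamma=\max\{G_k,0\}$, every coordinate of $G-\gamma\nu$ has absolute value at most $(2n+2)\tau\le4n\tau$. The norm is thus at most $4n^{3/2}\tau=\mu$. ∎

If the algorithm stops in Line 1, or if $p$ is accepted in Line 2, then no phase is run. The next two lemmas concern the remaining case.

**Lemma 3.** *After the opening auction, $b(x)\le\mu/2$ and $s_x(p)\le\mu/2$.*

*Proof.* The state is $x=tp$ for some $t\ge0$. The offer $t'p$ with $t'=t+\alpha$ was rejected, so $b(t'p)<0\le b(tp)$. By (1), $\langle\nabla b(x),p\rangle<\alpha\beta D^2/2\le\mu/2$. Multiplying by $1-t$ gives the slope bound. The function $t\mapsto b(tp)+\beta t^2\|p\|^2/2$ is convex and vanishes at $0$. Hence
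$$b(tp)\le\tfrac{t}{t'}\,b(t'p)+\tfrac\beta2\|p\|^2\,t(t'-t)\le\mu/2 .\qquad∎$$

**Lemma 4.** *Each accepted step gives $B$ at most $2\alpha\mu$. Consequently, $b(x)\le\epsilon/2$ throughout all phases.*

*Proof.* By (2), it suffices to show that every accepted step has slope at most $2\mu$.

*Steps in G1.* Let $\ell<r$ be the total length of the probes so far. We claim that, at all times,
$$s_x(p)\le\tfrac32\mu+(\beta D+L)\ell,$$
and the right side is at most $2\mu$. The claim holds initially by Lemma 3, and probes preserve it by (3).

If a step toward $p$ leads from $x$ to $x'$, concavity and $s_x(p)\ge0$ give
$$s_{x'}(p)=(1-\alpha)\langle\nabla b(x'),p-x\rangle\le(1-\alpha)s_x(p)\le s_x(p).$$
A step in G3 follows a rejection in G1 and some probes, so it starts from a state with $s_x(p)\le\mu/2+(\beta D+L)\ell$. If it is accepted, then $\langle\nabla b(x),x'-x\rangle\ge0$, and so
$$s_{x'}(p)\le\langle\nabla b(x),p-x'\rangle+\alpha\beta D^2\le s_x(p)+\mu .$$
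This proves the claim.

*Steps in G3.* Let $x$ be the state after G2. Put $S^\circ(\lambda)=s_{x^\circ}(w_\lambda)$ and $S(\lambda)=s_x(w_\lambda)$. Both are affine and $LD$-Lipschitz in $\lambda$, and $|S-S^\circ|\le\tau$ by (3). After G2, we have $\lambda_0=u$ and $LD(u-l)\le\tau$. The rejection in G1 and Lemma 1 give $S^\circ(l)\le\mu/2$. Lemma 1 also gives $S^\circ(u)\ge-\tau$ unless $u=1$.

If the step with $j=0$ is accepted, its slope is $S(u)\le\mu/2+2\tau\le2\mu$.

Suppose instead that the accepted step has $j\ge1$. It differs from the rejected steps before it, so $u\le\lambda_{j-1}<1$. It follows that $S(l)\ge-3\tau$, and that $\lambda_j-l=c(\lambda_{j-1}-l)$ for some $c\in[1,2]$. By (2), $S(\lambda_{j-1})<\mu/2$. Therefore
$$S(\lambda_j)=c\,S(\lambda_{j-1})-(c-1)S(l)\le\mu+3\tau\le2\mu .$$

*Total.* Step 1 below shows, without using this lemma, that there are at most $J$ phases. Adding the opening, the steps, and the probes gives
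$$b(x)\le\mu/2+2\alpha\mu\cdot JM+Lr\le3J\mu=\epsilon/2 .\qquad∎$$

*Proof of Theorem 1.*

*Step 1: There are at most $J$ phases.* A phase that ends with $a(x)\ge v$, or with $K$ cuts, at least halves $U-a(x)$. Otherwise the phase contains $M$ accepted steps. By concavity, each multiplies $v-a(x)$ by at most $1-\alpha$, and probes only increase $a$. In this case $U-a(x)$ is multiplied by at most $\frac12+\frac1{2e}<\frac34$. The initial gap is at most $LD$, so $J$ phases bring it to at most $\epsilon/2$.

*Step 2: Cuts keep the optimal states.* If $V(\epsilon)=-\infty$, the guarantee is vacuous. Otherwise let $x^*$ attain $V(\epsilon)$, and define
$$Z=(1-\sigma)\big((1-\sigma)x^*+\sigma X\big)\subset X'.$$
Then $\operatorname{vol}Z=\sigma^n\operatorname{vol}X'$. Every $y\in Z$ is within $2\sigma D$ of $x^*$, so
$$b(y)\ge7\epsilon/8,\qquad a(y)\ge V':=V(\epsilon)-\epsilon/8 .$$

Suppose Glide returns *blocked* at state $x$. Since $\lambda_R=1$, the step toward $z$ was rejected, so $s_x(z)<\mu/2$. For $y\in Z$, concavity and Lemma 4 give $s_x(y)\ge b(y)-b(x)\ge3\epsilon/8$. By Lemma 2,
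$$\frac\gamma D\langle\nu,y-z\rangle\ge s_x(y)-s_x(z)-\mu>\frac{3\epsilon}8-\frac{3\mu}2>0 .$$
Hence the cut removes no point of $Z$.

*Step 3: $U\ge V'$ at all times.* Initially $U=a(p)\ge V'$, because $Z\subset X'$. The set $P$ starts each phase with nonempty interior, since $v<a(p)$. If a phase has $v\le V'$, then $Z\subset P$ throughout that phase. By Fact 1, $K$ cuts would give
$$\operatorname{vol}P\le(1-1/e)^K\operatorname{vol}X'<\sigma^n\operatorname{vol}X'=\operatorname{vol}Z,$$
which is impossible. So Line 12 lowers $U$ only to values above $V'$. At termination, including a stop in Line 1, we get $a(x)\ge V'-\epsilon/2\ge V(\epsilon)-\epsilon$.

*Step 4: Counting offers.* A phase calls Glide at most $M+K$ times, with at most $2R+2$ offers per call, and it makes at most $K$ direction estimates. The total is at most
$$M+J\big[(M+K)(2R+2)+Kn(R+2)\big].$$
With $\Lambda=\log(2nLD/\epsilon)$, we have $J,R=O(\Lambda)$, $K=O(n\Lambda)$, and $M=O(1+\kappa\Lambda)$. The total is $O((\kappa+n^2)\Lambda^3)$. ∎

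### B. Proof of Theorem 2

By rescaling, take $X=[-1,1]^2$ and $\beta=1/2$. Then $L=\sqrt2$ and $\epsilon=4/\kappa\le1/32$. Write a state as $(q,t)$, where $q$ is the amount of the good that has passed to $B$ and $t$ is the money paid to $A$. Set
$$a=t-q/4,\qquad b=\varphi(q)-t .$$

*Step 1: The random valuation.* Suppose the algorithm makes at most $N$ offers, and let $H=\lceil\log_2(16N)\rceil\ge4$. To each dyadic interval $I\subset[0,1]$ of length $2^{-j}$, $0\le j<H$, attach an independent exponential variable $E_I$ of mean $1$. Define
$$\varphi(q)=q-\frac1{8H}\sum_I E_I\int_I(q-s)^+\,ds .$$
Then $\varphi(q)=q$ for $q\le0$, and $\varphi''(q)=-\frac1{8H}\sum_{I\ni q}E_I$ almost everywhere.

Let $\mathcal G$ be the event that $\varphi''\ge-1/2$ almost everywhere. Since $\mathbb E\,e^{3E_I/4}=4$, a sum of $H$ of the variables exceeds $4H$ with probability at most $(4e^{-3})^H$. A union bound over the $2^{H-1}$ finest intervals gives
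$$\Pr(\mathcal G)\ge1-\tfrac12(8e^{-3})^H>0.98 .$$
On $\mathcal G$, we have $\varphi'\in[1/2,1]$, and the instance has all the stated properties. We run the algorithm for every value of $(E_I)$, extending it arbitrarily where it is undefined. With probability at least $1/2$, the event $\mathcal G$ holds and the algorithm succeeds.

*Step 2: Success requires cheap progress.* On $\mathcal G$, we have $V(\epsilon)\ge\varphi(1)-\frac14-\epsilon$. A successful final state therefore satisfies
$$b+\big[\varphi(1)-\varphi(q)-\tfrac14(1-q)\big]\le2\epsilon .$$
The bracket is at least $(1-q)/4$, and $b\ge0$. Hence $b\le2\epsilon$ and $q\ge1-8\epsilon\ge3/4$.

For the $k$th offer $(q_k,t_k)$, let $F_k\ge0$ be the largest $q$-coordinate among the states so far. Let $\ell_k=(q_k-F_k)^+$, and let $\delta_k$ be the change in $b$ that the offer proposes. Call the offer *cheap* if
$$\ell_k\ge\frac1{4N}\quad\text{and}\quad0\le\delta_k\le8\epsilon\ell_k .$$
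In a successful run, the accepted offers satisfy $\sum\ell_k\ge3/4$ and $\sum\delta_k\le2\epsilon$. Those with $\ell_k<1/(4N)$ contribute at most $1/4$ to $\sum\ell_k$, and so do those with $\delta_k>8\epsilon\ell_k$. Thus $C:=\sum_{k\text{ cheap}}\ell_k\ge1/4$. By Step 1, $\mathbb EC\ge1/8$.

*Step 3: Cheap offers are rare.* Condition on the random seed and the first $k-1$ responses. This fixes the first $k$ offers and all states so far. Suppose $\ell_k\ge1/(4N)$. Then $[F_k,q_k]$ contains a dyadic interval $I$ with $\ell_k/4<|I|\le\ell_k/2$, and $I$ belongs to our family because $|I|>2^{-H}$. Condition also on all the variables except $E_I$.

Every state so far has $q\le F_k$, where $\varphi$ does not depend on $E_I$. Acceptances therefore impose no condition on $E_I$. Since $\varphi$ is nonincreasing in $E_I$, each rejection imposes either a lower bound on $E_I$ or no condition. By memorylessness, the conditional density of $E_I$ is at most $1$.

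The quantity $\delta_k$ is affine in $E_I$, with a coefficient of magnitude at least $|I|^2/(16H)\ge\ell_k^2/(256H)$. So the offer is cheap with conditional probability at most $2048\,\epsilon H/\ell_k$. Multiplying by $\ell_k$ and summing over $k$ gives $\mathbb EC\le2048\,\epsilon HN$.

Combining this with Step 2 gives $N\lceil\log_2(16N)\rceil\ge1/(16384\,\epsilon)$. Hence $N=\Omega(\kappa/\log\kappa)$. ∎

### C. Proof of Theorem 3

Let $W=\varphi+\psi$ be the societal benefit. It is concave and $2\beta$-smooth, and $V(\epsilon)=\max_YW-\epsilon$.

**Lower bound.** The proof of Theorem 2 never uses the bound on $t$. Applied to the first coordinate of a ball, it gives $\Omega(\kappa/\log\kappa)$.

Next, let $f$ be as in Fact 2 with radius $D/2$, and take $\varphi=f(0)-f$ and $\psi=0$. Each response can be computed from one new value of $f$. A successful final state has $\varphi(y)\ge t\ge\max\varphi-2\epsilon$, so $y$ is a $2\epsilon$-minimizer of $f$. Fact 2 gives $N+1=\Omega(n\min\{n,\sqrt\kappa\})$. If $n\ge\sqrt\kappa$, this bound proves the claim. Otherwise $n\sqrt\kappa<\kappa$, and the first bound does.

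**Upper bound.** Let $Y'=(1-\sigma)Y$ with $\sigma=\epsilon/(16LD)$, and let $y^*$ maximize $W$ over $Y'$. Then $W(y^*)\ge\max_YW-\epsilon/8$. We run one phase for each $\Delta=2LD,\ LD,\ LD/2,\dots$ that exceeds $\epsilon/2$. Let $J$ be the number of phases, let $\Lambda=\log(2n\kappa LD/\epsilon)$, and set
$$\mu=\frac{\epsilon}{300J},\qquad\alpha=\frac{\mu}{\beta D^2},\qquad\tau=\frac{\mu}{5\sqrt{n\kappa}} .$$

Below, $y\in Y'$ denotes the position of the goods with the displacement due to probes ignored. We make the probes so short that they are feasible, that together they change each of $\varphi,\psi,t$ by at most $\alpha\mu/10$, and that they change $\nabla\varphi$ by at most $\tau/(4D)$.

*Step 1: Readings.* Let $\|d\|\le D$ and $|m|\le LD$. Choose $\xi\in\{\pm1\}$ with $\xi(\langle\nabla\psi,d\rangle+m)\ge0$ at the current state. Offer the trade $h(\xi d,\ \xi m+\tau/8)$, which is beneficial for small $h>0$. As in Lemma 1, for small $h$ the response gives the sign of $\langle\nabla\varphi(y),d\rangle-m$ up to an error of $\tau/2$. Bisection on $m$ then *reads* $\langle\nabla\varphi(y),d\rangle$, and hence $\langle\nabla W(y),d\rangle$, to within $\tau$ using $O(\Lambda)$ offers.

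*Step 2: Moves.* To *move* by $T$, where $\|T\|\le\alpha D$ and $y+T\in Y'$, take a reading $m$ of $\langle\nabla\varphi(y),T/\alpha\rangle$. Offer the position $y+T$ for an additional payment of $\alpha(m-\mu)$. By (1), $B$'s gain lies between $\alpha(\mu/2-\tau-\mu/10)>0$ and $\alpha(\mu+\tau+\mu/10)\le1.3\,\alpha\mu$. So the offer is accepted, and $A$ gains at least $W(y+T)-W(y)-2\alpha\mu$.

*Step 3: A phase.* Put
$$\theta=\min\{1,\sqrt{\Delta/(\beta D^2)}\},\qquad\eta=\frac{4\Delta}{\theta D^2}\ge4\beta\theta .$$
We keep a target $z\in Y'$, initially $0$, such that $y\in(1-\theta)Y'+\theta z$. By convexity, this invariant survives a decrease of $\theta$ between phases. Repeatedly take a reading $m$ of $\langle\nabla W(y),z-y\rangle$ and do one of the following.

- *Advance.* If $m\ge\Delta/8$, move by $\alpha(z-y)$.
- *Turn.* Otherwise, use $n$ readings to find $g$ with $D\|g-\nabla W(y)\|\le\sqrt n\,\tau\le\theta\Delta/512$. Let $z'$ be the projection of $z+g/\eta$ onto $Y'$, and let $\gamma=\langle g,z'-z\rangle$. If $\gamma<\theta\Delta/128$, end the phase. Otherwise, move by $\theta(z'-z)$ in $k=\lceil\theta\|z'-z\|/(\alpha D)\rceil$ equal pieces, and set $z\leftarrow z'$.

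The phase also ends after more than $24/\theta$ completed turns. Both operations preserve the invariant and stay in $Y'$. The projection satisfies, for every $w\in Y'$,
$$\langle g,w-z\rangle\le\gamma+\tfrac\eta2\big(\|w-z\|^2-\|w-z'\|^2-\|z'-z\|^2\big). \tag{4}$$
Taking $w=z$ gives $\gamma\ge\eta\|z'-z\|^2$.

*Step 4: Every move increases $W$ by at least $\alpha\Delta/48$.* An advance gains at least $\alpha(\Delta/8-\tau-\mu)\ge\alpha\Delta/48$.

Along a turn, the derivative of $W$ in the direction $z'-z$ is at least
$$\gamma-\theta\Delta/512-2\beta\theta\|z'-z\|^2\ge\gamma/4 .$$
So the turn gains at least $\theta\gamma/4$, and each piece gains at least $\theta\gamma/(4k)$. Put $\omega=\sqrt{\theta\gamma/\Delta}\ge\theta/12$. Then $\theta\|z'-z\|/(\alpha D)\le\theta\omega/(2\alpha)$. The right side is at least $1$, because $\alpha\le\theta^2/24$. Hence $k\le\theta\omega/\alpha$, and each piece gains at least $\alpha\Delta\omega/(4\theta)\ge\alpha\Delta/48$.

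Since $\Delta/48>2\mu$, Step 2 shows that every move is beneficial.

*Step 5: Each phase halves the gap.* Suppose $W(y^*)-W(y)\le\Delta$ at the start of the phase, which is true for the first phase. By Step 4, the phase has at most $48/\alpha$ moves, so it ends. Its completed turns satisfy $\sum\gamma\le4\Delta/\theta$.

Suppose the gap exceeds $\Delta/2$ at the end of the phase, and hence throughout. At every turn, concavity gives
$$\langle g,y^*-z\rangle\ge\Delta/2-(\Delta/8+\tau)-\theta\Delta/512\ge\Delta/4 .$$
Applying (4) with $w=z+\frac\theta{16}(y^*-z)$ yields $\gamma\ge\theta\Delta/64-\theta\Delta/128=\theta\Delta/128$. So the phase did not end through the test on $\gamma$. Summing (4) with $w=y^*$ over the $Q$ completed turns yields
$$Q\Delta/4\le4\Delta/\theta+\eta D^2/2=6\Delta/\theta .$$
So $Q\le24/\theta$, and the phase did not end through the count of turns either. This contradiction shows that the gap ends at most $\Delta/2$.

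*Step 6: Totals.* After the last phase, the gap is at most $\epsilon/2$. The moves give $B$ at most $J\cdot(48/\alpha)\cdot2\alpha\mu<\epsilon/3$. Allowing for the probes,
$$a=W-b\ge\max_YW-2\epsilon=V(\epsilon)-\epsilon .$$
Each phase takes $O(1/\alpha+n/\theta)=O(J\kappa+n\sqrt\kappa)$ readings and moves. The total number of offers is $O((\kappa+n\sqrt\kappa)\Lambda^3)$. ∎

### D. Proof of Theorem 4

Write states as $(t,u)\in\mathbb R\times\mathbb R^{n-1}$, and let $r=\sqrt{8\epsilon}<1/2$. We may assume $\zeta>6r$, since otherwise the bound is trivial. Draw $u^*$ uniformly from the ball of radius $1/4$ in $\mathbb R^{n-1}$. Let $\Sigma$ be the segment from $c=(r,0)$ to $y^*=(1,u^*)$. Define
$$a=t,\qquad b_1(y)=r^2-\operatorname{dist}(y,\Sigma)^2,\qquad b_2=g(t),$$
where
$$g(t)=\begin{cases}rt-t^2,&t\le r/2,\\[2pt] \frac{r^2}4-\frac{r^2}8\big(t-\frac r2\big)^2,&t\ge r/2 .\end{cases}$$
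Both $b_1$ and $b_2$ are concave and $2$-smooth, and $g$ is strictly decreasing on $[r/2,1]$. At $y^*$ we have $a=1$ and $b_1,b_2\ge r^2/8=\epsilon$. Hence $V(\epsilon)=V(0)=1$.

Call a point *low* if $t\le r/2$, and *high* otherwise.

*Step 1: Low offers reveal nothing.* Let $y$ be low and within distance $r$ of $\Sigma$. We claim that its nearest point $w$ on $\Sigma$ is $c$. Otherwise $\langle y-w,y^*-c\rangle\ge0$. But $y-w$ has norm at most $r$ and first coordinate at most $-r/2$, so
$$\langle y-w,y^*-c\rangle\le-\tfrac r2(1-r)+\tfrac r4<0,$$
a contradiction. In particular $b_1(0)=0$, and clearly $b_2(0)=0$. Moreover, at a low state $x$, the first responder accepts a low offer $y$ exactly when $\|y-c\|\le\|x-c\|$. This rule does not involve $u^*$, and the second responder's votes never do.

*Step 2: The first informative offer is decisive.* A run that ends with $a\ge\zeta$ contains a high offer that the first responder accepts. Let $(t,u)$ be the first such offer. If it is executed, $b_2$ becomes $g(t)$. If the second responder vetoes it, $b_2$ already exceeds $g(t)$. In both cases, no later state has first coordinate greater than $t$. Hence $t\ge\zeta$.

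Fix the random seed. By Step 1, the run up to this offer agrees with the run in which the first responder rejects every high offer, and that run does not depend on $u^*$. So success requires one of $N$ fixed points $(t,u)$ with $t\ge\zeta$ to lie within distance $r$ of $\Sigma$.

*Step 3: Volume.* Suppose $(t,u)$ is within $r$ of $c+\lambda(y^*-c)$ for some $\lambda\in[0,1]$. Then $|t-\lambda|\le2r$ and $\|u-\lambda u^*\|\le r$. It follows that $\|u-tu^*\|\le3r/2$, so $u^*$ lies within $3r/(2\zeta)$ of $u/t$. This has probability at most
$$(6r/\zeta)^{n-1}=(288\,\epsilon/\zeta^2)^{(n-1)/2}.$$
A union bound over the $N$ offers completes the proof. ∎
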